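# Few Queries, Small Memory, Adaptive Adversaries: A Near-Tight Regret Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

When the losses are fixed in advance, two queries per round and polylogarithmic memory are enough to compete with $n$ experts. We determine what happens when the losses react to the learner. Suppose that the learner keeps $S$ bits and makes $q$ queries per round, and that the adversary sees each decision after $D$ rounds. For $q\ge 6$ and $\mathrm{polylog}(nT)\le S\le cn$, where $c$ is an absolute constant, the minimax regret over $T$ rounds is

$$\widetilde\Theta\left(T\cdot\min\left\{1,\sqrt{\frac{n}{\min\{q,S\}\cdot\min\{T,SD\}}}\right\}\right).$$

The lower bound holds for every $q\ge1$. In particular, multi-armed bandit algorithms need $\Omega(n)$ bits for sublinear regret against the usual adaptive adversary. The upper bound is a black-box reduction to the oblivious case. Once a base learner's advice has been used, we discard that learner and split its experts between two new ones.

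## 1 Introduction

In prediction with expert advice, a learner follows one of $n$ experts in each of $T$ rounds and is compared with the best expert in hindsight. Classical algorithms keep a weight for every expert. Their guarantees survive when only one loss is observed per round, and when the adversary chooses losses in response to past decisions (Auer et al., 2002).

Srinivas et al. (2022) asked what can be done with much less than $n$ memory. With full feedback, Peng and Rubinstein (2023) showed that polylogarithmic memory suffices against an oblivious adversary, while roughly $\sqrt n$ memory is necessary and sufficient against an adaptive one. Braverman et al. (2026) then showed that, in the oblivious case, polylogarithmic memory and two queries per round give regret $\widetilde O(\sqrt{nT})$.

So small memory is compatible with limited feedback, and it is also compatible with an adaptive adversary. These results do not address the combination, which arises whenever experts are costly to evaluate and the environment responds to what is deployed.

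> *How much memory does a learner with few queries need when the adversary reacts to its decisions?*

We answer this question up to logarithmic factors. We also allow the adversary to react with a delay, which connects the oblivious and adaptive models in one bound.

### 1.1 Our Results

The learner has $S$ bits of memory and observes $q$ losses per round, including the loss of the expert it plays. The adversary sees each play after $D$ rounds. Thus $D=1$ is the usual adaptive adversary and $D=T$ is the oblivious one. Define

$$\Psi=T\cdot\min\left\{1,\sqrt{\frac{n}{\min\{q,S\}\cdot\min\{T,SD\}}}\right\}.$$

Theorem 1 gives an algorithm with regret $\widetilde O(\Psi)$ for every $q\ge6$. Theorem 2 shows that regret $\Omega(\Psi)$ is unavoidable for every $q\ge1$ when $S\le 10^{-5}n$. For $q\le S$, the bound says that $S$ bits are worth $SD$ rounds of history: it equals the regret of an unlimited-memory learner that restarts every $SD$ rounds.

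**Table 1:** Regret with $S$ bits, for $\mathrm{polylog}(nT)\le S\le cn$. Logarithmic factors are omitted.

| Work | Queries | Delay | Upper bound | Lower bound |
|---|---|---|---|---|
| Srinivas et al. (2022); Peng and Rubinstein (2023) | $n$ | $T$ | $\sqrt{nT/S}$ | $\sqrt{nT/S}$ |
| Peng and Rubinstein (2023) | $n$ | $1$ | $\sqrt{nT/S}+T\sqrt n/S$ | $T\min\{1,n/S^2\}$ |
| Braverman et al. (2026) | $2$ | $T$ | $\sqrt{nT}$ | $\sqrt{nT}$ (classical) |
| **This paper** | $q$ | any $D$ | $\Psi$, for $q\ge6$ | $\Psi$, for $q\ge1$ |

The trade-off has three consequences.

- **Bandits need linear memory.** For $q=D=1$, a learner with at most $10^{-5}n$ bits has regret $\Omega(T)$. Any constant number of extra queries leaves this unchanged.
- **Queries substitute for memory.** For $D=1$ and a long horizon, a small constant average regret takes $\widetilde\Theta(n/q+\sqrt n)$ bits. Reaching the $\sqrt n$ memory of the full-feedback model therefore takes about $\sqrt n$ queries.
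- **Delay substitutes for memory.** For general $D$ and $q\ge6$, this threshold becomes $\widetilde\Theta\big(1+n/(qD)+\sqrt{n/D}\big)$.

When $D=1$ and $q\le5$, Theorem 2 matches the trivial upper bound $T$. The usual adaptive adversary is therefore covered for every query budget.

### 1.2 Related Work

**Experts with Bounded Memory.** Peng and Zhang (2023) gave the first sublinear-memory algorithm for arbitrary oblivious losses. Peng and Rubinstein (2023) obtained the near-optimal oblivious trade-off and designed a separate algorithm for adaptive adversaries. That algorithm reads the losses of all the experts it tracks. Our reduction recovers its bound when $q\ge S$ and $D=1$. Woodruff et al. (2023) study adaptive inputs for binary prediction when the best expert makes few mistakes.

**Limited Feedback.** With unlimited memory, $q$ queries give regret $\widetilde\Theta(\sqrt{nT/q})$ (Seldin et al., 2014). One-query algorithms with sublinear memory appear in Xu and Zhao (2021), Braverman et al. (2026) and Brukhim et al. (2026). By Theorem 2, such guarantees cannot extend to adaptive adversaries. Avner et al. (2012) separated the observed arm from the played arm. Lu et al. (2024) train both base learners and a meta-learner on separately sampled queries, and we use this technique in line 7 of Algorithm 1.

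**Robustness and Aggregation.** Discarding a randomized data structure once its output is revealed is the sketch switching method of Ben-Eliezer et al. (2020). Peng and Rubinstein (2023) also use one-time copies, and they partition the experts into groups. Algorithm 2 is a version of the difference-based Prod rule of Even-Dar et al. (2008) and Sani et al. (2014). Bhaskara et al. (2023) showed that taking the better of two random choices can cancel the stability cost of online learning. We use a form of this effect in Step 3.

**Lower Bounds.** Peng and Rubinstein (2023) introduced an adversary that hides a set of good experts and disables the recently played ones. They also treat the memory state at the start of an epoch as advice. We keep this outline. Our one-round information bound is in the style of Shamir (2014), and a random thinning of the good set replaces their direct-product theorem.

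## 2 Settings and Preliminaries

There are $n\ge2$ experts. In round $t\in[T]$, the adversary chooses $\ell_t\in[0,1]^n$ and the learner plays $A_t\in[n]$ without seeing it. The regret is

$$\mathrm{Reg}=\mathbb E\left[\sum_{t=1}^T\ell_t(A_t)-\min_{i\in[n]}\sum_{t=1}^T\ell_t(i)\right].$$

We write $N=nT$ and $x^+=\max\{x,0\}$. The notation $\widetilde O$ hides powers of $\log N$.

### 2.1 The Query and Memory Model

After committing to $A_t$, the learner reads at most $q$ coordinates of $\ell_t$, including $A_t$. It carries one of at most $2^S$ states to the next round. It knows the parameters and the round number, and may use fresh randomness in every round. Computation within a round is not charged.

An adversary has *delay* $D\in[T]$ if $\ell_t$ is a function of $A_1,\dots,A_{t-D}$ and of its own random seed. It does not see the learner's state or its other queries.

We divide time into consecutive *batches* of $D$ rounds, of which the last may be shorter. All the losses in a batch are determined by the adversary's seed and the plays in earlier batches. Our upper bound uses only this property of the adversary.

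### 2.2 The Base Algorithm

We use the following result as a black box.

**Fact 1** (Braverman et al., 2026, Theorem 1). *For $n$ experts and $T\ge n$ rounds with losses fixed in advance, there is an algorithm that makes two queries per round, one of them to the expert it plays. With probability $1-1/\mathrm{poly}(nT)$, it uses $\mathrm{polylog}(T)$ words and has regret at most $\sqrt{n|I|}\,\mathrm{polylog}(T)$ on any interval $I$.*

Let $\mathsf{Base}(J)$ be this algorithm on a range $J\subseteq[n]$, with its horizon set to a sufficiently large constant power of $N$. If it exceeds its memory bound, it switches to a fixed expert. If $J$ is a singleton, it always plays that expert.

Then $\mathsf{Base}(J)$ always uses $\mathrm{polylog}(N)$ bits. Moreover, there is $\kappa=\mathrm{polylog}(N)\ge1$ such that, on any fixed sequence of at most $T$ loss vectors, its plays $b_t$ satisfy

$$\sum_{t\in I}\ell_t(b_t)-\min_{i\in J}\sum_{t\in I}\ell_t(i)\le\kappa\sqrt{|J|\,|I|}\quad\text{for all intervals } I \tag{1}$$

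with probability at least $1-N^{-3}$.

A copy of $\mathsf{Base}$ always holds its next play, which we call its *suggestion*. To *advance* the copy in round $t$ means to answer its two queries from $\ell_t$ and let it choose a new suggestion. A copy that is not advanced does not change.

## 3 Near-Optimal Regret with Few Queries and Small Memory

Let $m=\mathrm{polylog}(N)$ bits be enough for four copies of $\mathsf{Base}$ and a constant number of counters. Set

$$K=\lfloor S/m\rfloor,\qquad k=\min\{K,\lfloor (q-2)/4\rfloor\},\qquad P=\lceil 3K/k\rceil,\qquad H=\min\{T,KD\},$$

$$\nu=n/k,\qquad \lambda=4\ln N,\qquad \Gamma=\kappa\lambda\sqrt{\nu H},\qquad R=\lceil16\Gamma\rceil,\qquad \eta=\frac1{4R}.$$

A *phase* consists of $K$ batches, or fewer at the end of the horizon. The learner runs Algorithm 1 from scratch in each phase. We write $b_t(J)$ for the suggestion held by the copy of group $J$ at the start of round $t$.

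---

**Algorithm 1: Split on Exposure (one phase)**

1. Partition $[n]$ into $K$ nonempty ranges of size at most $\lceil n/K\rceil$, called *groups*. Give each group $J$ a new copy of $\mathsf{Base}(J)$ and the score $C_J=0$.

*At the start of each batch:*

2. Draw two groups $J_1,J_2$ independently, with probabilities $p_J\propto|J|e^{-\eta C_J}$.
3. Partition $[n]$ into $k$ nonempty ranges of size at most $\lceil n/k\rceil$. Start a *temporary* copy of $\mathsf{Base}$ on each.
4. Set $\widehat L_J=0$ for all groups and restart Algorithm 2. Its adviser $0$ is the copy of $J_1$, advisers $1,\dots,k$ are the temporary copies, and adviser $k+1$ is the copy of $J_2$.

*In each round $t$ of the batch:*

5. Play according to Algorithm 2, and query the suggestions of all its advisers.
6. Advance every temporary copy.
7. Draw $u_t$ uniformly from $\{0,\dots,P-1\}$. For each group $J$ whose left-to-right rank equals $u_t$ modulo $P$, add $P\,\ell_t(b_t(J))$ to $\widehat L_J$ and advance its copy.

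*At the end of the batch:*

8. Let $M$ be the smallest total loss of a temporary copy, and discard the temporary copies. For each group $J$, let $Z_J$ be $\widehat L_J-M$ clipped to $[-R,R]$, and add $Z_J$ to $C_J$.
9. Replace each non-singleton group in $\{J_1,J_2\}$ by its two halves. The halves inherit its score and receive new copies of $\mathsf{Base}$.

---

**Algorithm 2: Sub-routine for One Batch**

1. Set $\beta=1/(2\sqrt D)$, and $d_j=0$ for $j=1,\dots,k+1$.
2. When $\tau$ rounds of the batch have passed, let $v_0=1$ and $v_j=N^{-3}\exp(\beta d_j-\beta^2\tau)$ for $j\ge1$. Play the suggestion of adviser $j$ with probability proportional to $v_j$.
3. Let $c_j$ be the loss of adviser $j$ in this round. Add $c_0-c_j$ to $d_j$ for each $j\ge1$.

---

**Theorem 1** (Upper bound). *Let $q\ge6$ and $2m\le S\le n$. The learner above uses at most $S$ bits and $q$ queries per round. Against every adversary with delay $D$,*

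$$\mathrm{Reg}=O\left(\kappa\log^2N\cdot T\sqrt{\frac{n}{kH}}\right),\qquad\text{and hence}\qquad \mathrm{Reg}=\widetilde O(\Psi).$$

Once the suggestions of a copy have been played, the adversary can attack it, so it must be replaced. Restarting it on the same group would be too costly, because the best group might be restarted in every batch. Splitting solves this problem. Each expert sees at most $\lceil\log_2n\rceil$ restarts, and each batch adds at most two groups to the memory.

The price is that only two groups may be used in a batch, however long the batch is. The temporary copies limit the damage when both groups are poor, which lets us clip the scores. The second group lets the learner profit from any large difference between groups. This profit cancels the variance term of exponential weights.

### 3.1 Proof Sketch

Fix a phase and index its batches by $b$. Let $a_t$ be the mean loss of the advisers under the distribution of Algorithm 2, so that $\mathbb E\,\ell_t(A_t)=\mathbb E\,a_t$. Measure losses relative to the value $M_b$ in line 8:

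$$Y_b=\sum_{t\in b}a_t-M_b,\qquad x_b(i)=\sum_{t\in b}\ell_t(i)-M_b.$$

Let $C(i)$ be the final score of the group containing $i$. Appendix A proves the following three lemmas.

**Step 1:** The score of an unused copy affects the probabilities $p_J$, so the losses are not independent of that copy's randomness. We couple the execution with one in which its group can never be drawn.

**Lemma 1.** *With probability at least $1-2N^{-2}$, every copy started in the phase satisfies (1) on the sequence of rounds in which it is advanced.*

**Step 2:** We follow the shrinking groups that contain a fixed expert. Each split costs $O(R)$. Each clipping from below interrupts the comparison, but leaves enough surplus to pay for the interruption.

**Lemma 2.** $\mathbb E\max_i\big[C(i)-\sum_bx_b(i)\big]=O(R\log n)$.

**Step 3:** We compare the learner with the best score, using the gain from the second group.

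**Lemma 3.** $\mathbb E\sum_bY_b\le\mathbb E\min_iC(i)+O(R\log n)$.

The regret of the phase is $\mathbb E[\sum_bY_b-\min_i\sum_bx_b(i)]$, which is therefore $O(R\log n)$.

## 4 A Matching Lower Bound

**Theorem 2** (Lower bound). *There is an absolute constant $c_0>0$ such that the following holds. Let $q\ge1$, $D\in[T]$ and $1\le S\le10^{-5}n$. There is an adversary with delay $D$ and losses in $\{0,1\}$ against which every learner with $S$ bits and $q$ queries per round has $\mathrm{Reg}\ge c_0\Psi$.*

For long horizons, the adversary hides $\Theta(S)$ slightly better experts and works in epochs of $\Theta(S)$ batches. From each batch it samples one play and disables that expert for the rest of the epoch. Most good experts are never disabled in a given epoch, so the comparator keeps its advantage. To match it, the learner must name many distinct good experts in every epoch.

We show that the learner can neither remember enough good experts nor find enough new ones. The difficulty is that what it remembers may help it search. To separate the two effects, each epoch activates only a random half of the good experts. Naming an active good expert then reduces, by symmetry, to guessing an inactive one, and a union bound over memory states controls such guesses. The proof is in Appendix B.

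## 5 Conclusions

We determined, up to logarithmic factors, how regret depends on memory, queries and the adversary's reaction time. Against an adversary that reacts immediately, a constant number of queries permits essentially no saving in memory. More queries or a slower adversary reduce the requirement at the rates given by $\Psi$. Three questions remain.

**Fewer than six queries:** Theorem 1 does not cover $q\le5$. We match Theorem 2 in this range when $D=1$, but not for general delays.

**Visible queries and unknown delay:** Our algorithm needs a lower bound on the delay, and needs its extra queries to be hidden. Theorem 2 holds without these assumptions, but it may then no longer be tight.

**Nearly linear memory:** With $\widetilde O(n)$ bits, standard bandit algorithms have regret $\widetilde O(\sqrt{nT})$ against adaptive adversaries. We do not describe the transition between $10^{-5}n$ and $\widetilde O(n)$ bits.

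## A Proof of Theorem 1

We first check the resources. There are never more than $3K$ groups, so line 7 advances at most $\lceil3K/P\rceil\le k$ copies. These use $2k$ queries. The temporary copies use another $2k$, including their suggestions, and the suggestions of $J_1,J_2$ use two more. The total is $4k+2\le q$, and it includes the played expert.

The learner rounds losses down to multiples of $1/T$. This changes the regret by at most one and preserves the delay, so we assume that the losses already have this form. Every counter then fits exactly in $O(\log N)$ bits. There are at most $3K+k\le4K$ copies, so the memory is at most $Km\le S$.

If $H<\nu$, the claimed bound exceeds $T$. We therefore assume $H\ge\nu$. Since $k\le K\le n$, every group $J$ satisfies $|J|\le 2n/K$, and

$$D\le H,\qquad P\le4K/k\le4\nu,\qquad P|J|\le8\nu. \tag{2}$$

A phase has at most $H$ rounds and at most $2H/D$ batches.

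### Step 1: Proof of Lemma 1

The losses of a batch are determined before its temporary copies start. Each temporary copy therefore violates (1) with probability at most $N^{-3}$. There are at most $kT\le N$ such copies.

The groups that can ever appear are the nodes of a fixed binary forest, with at most $n$ non-singleton nodes. Singletons satisfy (1) trivially. Give each node $J$ an independent random tape $\omega_J$ for its copy. Realize line 2 in batch $b$ as

$$J_a=\arg\max_J\frac{|J|e^{-\eta C_J}}{E_{b,a,J}},\qquad a\in\{1,2\},$$

where the maximum is over the current groups and the $E_{b,a,J}$ are independent standard exponential variables. This gives the required distribution.

Fix a non-singleton node $J$. Define a *shadow execution* with the same randomness, including the adversary's seed, in which $J$ is omitted from every such maximum. It is well defined because $K\ge2$.

In the shadow execution, $\omega_J$ affects only the copy of $J$, the queries made for that copy, and the values $\widehat L_J,Z_J,C_J$. None of these affects a play or the partition. Hence the sequence of loss vectors on which this copy is advanced is a function of the randomness other than $\omega_J$. Conditioning on that randomness shows that the shadow copy violates (1) with probability at most $N^{-3}$.

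Let $b^*$ be the first batch in which the real execution draws $J$. By induction, the two executions agree before $b^*$, since removing a candidate that does not win leaves the winner unchanged. In batch $b^*$ they have the same losses, because these depend only on earlier plays. They also have the same partition and the same $u_t$. So the copy of $J$ behaves identically through the end of $b^*$, when the real execution discards it. If $J$ is never drawn, the executions agree throughout the phase.

In both cases the real run of the copy is a prefix of its shadow run. It thus violates (1) with probability at most $N^{-3}$. A union bound over at most $2N$ copies proves the lemma. $\square$

### Step 2: Proof of Lemma 2

Let $F_t(i)$ indicate that the group containing $i$ is advanced in round $t$. Given the past and $\ell_t$, it is Bernoulli with mean $1/P$. Hence $(PF_t(i)-1)\ell_t(i)$ and $PF_t(i)-1$ are martingale differences, each at most $P$ and of conditional variance at most $P$.

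By Freedman's inequality (Freedman, 1975), a sum of at most $H$ such differences exceeds $\sqrt{2PH\lambda}+\frac23P\lambda$ with probability at most $e^{-\lambda}=N^{-4}$. Since $P\le4\nu$ and $\nu\le H$, this threshold is at most $6\lambda\sqrt{\nu H}$. So, with probability at least $1-2N^{-2}$, for all experts $i$ and all intervals $I$ in the phase,

$$\sum_{t\in I}PF_t(i)\ell_t(i)\le\sum_{t\in I}\ell_t(i)+6\Gamma,\qquad\sum_{t\in I}F_t(i)\le\frac{7\lambda H}{P}. \tag{3}$$

Assume (3) and the event of Lemma 1, and fix $i$. Applying (1) to the temporary copy whose range contains $i$ gives, for every batch,

$$x_b(i)\ge-\kappa\sqrt{\lceil n/k\rceil D}\ge-2\Gamma. \tag{4}$$

Next consider consecutive batches during which $i$ stays in one group $J$. The rounds in which its copy is advanced form an interval of that copy's own run. By (1), (2) and (3), summing over these batches gives

$$\sum_b(\widehat L_{J,b}-M_b)\le\sum_bx_b(i)+6\Gamma+P\kappa\sqrt{|J|\cdot\frac{7\lambda H}{P}}\le\sum_bx_b(i)+14\Gamma. \tag{5}$$

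Call a batch *low* if the group $J$ containing $i$ has $\widehat L_{J,b}-M_b<-R$. In a low batch, (4) shows that the score increment is

$$-R\le x_b(i)-14\Gamma.$$

In any other batch the increment is at most $\widehat L_{J,b}-M_b$.

Suppose that there are $w$ low batches. The group of $i$ changes at most $\lceil\log_2n\rceil$ times. The remaining batches therefore form at most $w+\lceil\log_2n\rceil+1$ stretches to which (5) applies. Since scores are inherited at splits,

$$C(i)-\sum_bx_b(i)\le14\Gamma\big(w+\lceil\log_2n\rceil+1\big)-14\Gamma w=O(R\log n).$$

This holds for all $i$ simultaneously, except on an event of probability at most $4N^{-2}$. On that event the left side is at most $T(R+1)$, which contributes $O(R)$ to the expectation. $\square$

### Step 3: Proof of Lemma 3

**The sub-routine.** Fix a batch and omit its index. Let $W=\sum_{j\ge0}v_j$ be the total weight in Algorithm 2. For $|y|\le1$ and $\beta\le1/2$ we have $e^{\beta y-\beta^2}\le1+\beta y$. So after round $t$ the total weight is at most

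$$W+\beta\sum_{j\ge1}v_j(c_0-c_j)=W\big(1+\beta(c_0-a_t)\big).$$

Let $L_j$ be the total loss of adviser $j$ in the batch. Taking logarithms and summing gives

$$\sum_ta_t\le L_0+\frac{\ln W_{\rm start}-\ln W_{\rm end}}{\beta}.$$

Here $\beta^{-1}\ln W_{\rm start}\le2\sqrt D(k+1)N^{-3}\le1/T$. Also $\ln W_{\rm end}\ge0$, and for each $j\ge1$,

$$\ln W_{\rm end}\ge-3\ln N+\beta(L_0-L_j)-\beta^2D.$$

Thus $\sum_t a_t$ is at most $L_0+1/T$, and at most $L_j+r$ for each $j\ge 1$, where $r=3\lambda\sqrt D$. Writing $X_J=\sum_t\ell_t(b_t(J))-M$, we obtain

$$Y\le X_{J_1}+1/T,\qquad Y\le X_{J_2}+r,\qquad Y\le r. \tag{6}$$

The last inequality uses the temporary copy that attains $M$.

**Passing to clipped estimates.** Define the estimation error

$$\xi_J=\widehat L_J-\sum_t\ell_t(b_t(J)),$$

so that $Z_J$ is $X_J+\xi_J$ clipped to $[-R,R]$. Put

$$V=Y+\xi_{J_1}-1/T,\qquad s=r+|\xi_{J_1}|+|\xi_{J_2}|,\qquad z=(Z_{J_1}-Z_{J_2})^+.$$

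By (6), we have $V\le X_{J_1}+\xi_{J_1}$, $V\le X_{J_2}+\xi_{J_2}+s$ and $V\le s$. The first two inequalities give

$$\min\{V,R\}\le\min\{Z_{J_1},Z_{J_2}+s\}=Z_{J_1}-(z-s)^+.$$

The third gives $(V-R)^+\le(s-R)^+\le s^2/(4R)=\eta s^2$.

We also have $(z-s)^+\ge\eta z^2-4\eta s^2$. Indeed, if $z<2s$ the right side is negative. Otherwise $z-s\ge z/2\ge\eta z^2$, because $z\le2R$. Combining these bounds,

$$V\le Z_{J_1}-\eta z^2+5\eta s^2. \tag{7}$$

**Taking expectations.** Condition on the adversary's seed and the history before the batch. This fixes $p$ and the losses of the batch.

During the batch, the copies evolve in the same way whichever groups are drawn. So $(J_1,J_2)$ is independent of the family $(Z_J,\xi_J)_J$. Given this family, $Z_{J_1}$ has mean $\bar Z=\sum_Jp_JZ_J$. By symmetry, $z^2$ has mean $\mathrm{Var}_p(Z)=\sum_Jp_J(Z_J-\bar Z)^2$.

Each suggestion $b_t(J)$ is fixed before $u_t$ is drawn. Hence $\xi_J$ is a sum of at most $D$ martingale differences, with $\mathbb E\,\xi_J=0$ and $\mathbb E\,\xi_J^2\le PD$. It follows that $\mathbb E\,\xi_{J_1}=0$ and

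$$\mathbb E\,s^2\le3(r^2+2PD)\le51\lambda^2\nu D.$$

Now (7) yields

$$\mathbb E\,Y\le\mathbb E\big[\bar Z-\eta\,\mathrm{Var}_p(Z)\big]+255\,\eta\lambda^2\nu D+1/T. \tag{8}$$

**The potential.** Let

$$\Phi=-\frac1\eta\ln\sum_J\frac{|J|}{n}e^{-\eta C_J}.$$

It starts at zero and is unchanged by splits. Since $\eta|Z_J-\bar Z|\le1/2$ and $e^y\le1+y+y^2$ for $|y|\le1$, its increase in a batch is

$$\bar Z-\frac1\eta\ln\sum_Jp_Je^{-\eta(Z_J-\bar Z)}\ \ge\ \bar Z-\eta\,\mathrm{Var}_p(Z).$$

At the end of the phase, $\Phi\le\min_iC(i)+4R\ln n$. Summing (8) over at most $\min\{T,2H/D\}$ batches gives

$$\mathbb E\sum_bY_b\le\mathbb E\min_iC(i)+4R\ln n+510\,\eta\lambda^2\nu H+1.$$

Since $R^2\ge256\lambda^2\nu H$, the third term is at most $R$. This proves the lemma. $\square$

**Completing the proof.** By Lemmas 2 and 3, each phase has expected regret $O(R\log n)$ against its own best expert. There are at most $2T/H$ phases, and the total regret is at most the sum of their regrets. Therefore

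$$\mathrm{Reg}=O\left(\frac TH\,\kappa\lambda\sqrt{\nu H}\,\log n\right)=O\left(\kappa\log^2N\cdot T\sqrt{\frac n{kH}}\right).$$

Finally, $k=\Omega(\min\{q,S\}/m)$ and $H=\Omega(\min\{T,SD\}/m)$. Together with $\mathrm{Reg}\le T$, this gives $\mathrm{Reg}=\widetilde O(\Psi)$. $\blacksquare$

## B Proof of Theorem 2

Set

$$\bar q=\min\{q,S\},\qquad h=\min\{17S,\lfloor T/D\rfloor\},\qquad\gamma=\frac1{2400},$$

$$\rho=\frac{24h}{n},\qquad\Delta=\min\left\{\frac14,\ \gamma\sqrt{\frac{n}{3\bar qhD}}\right\}.$$

The assumption on $S$ gives $h\le\gamma n$, so $\rho\le1/100$. An *epoch* consists of $h$ full batches. The complete epochs cover at least $T/2$ rounds, and all later losses are zero.

The adversary acts as follows.

- At the start, it puts each expert in a set $G$ independently with probability $\rho$.
- For each epoch, it draws a new set $U\subseteq G$ by keeping each element independently with probability $1/2$.
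- In each batch $b$, it picks an independent uniform round and *marks* the expert played in that round. This expert is *retired* from batch $b+2$ until the end of the epoch.
- An expert is *live* if it belongs to $U$ and is not retired. In each round the losses are fresh independent Bernoulli variables, with mean $1/2-\Delta$ for live experts and $1/2$ for all others.

A play affects the losses only more than $D$ rounds later, so this adversary has delay $D$.

Fix an epoch. Its law depends on the past only through the learner's starting state and the set $U$. Let $f_i(\sigma,U)$ be the probability that $i$ is marked in the epoch, when these are $\sigma$ and $U$.

### Step 1: Few additional good experts would be noticed

We show that, for every fixed $\sigma$ and $U$,

$$\sum_{i\notin U}f_i(\sigma,U\cup\{i\})\le2\gamma n. \tag{9}$$

Let the *transcript* consist of the learner's randomness in the epoch, the marking times, and the sequence of memory states. It determines all plays and marks. Write $\mathbb P_U$ for its law when the epoch starts from $\sigma$ with the set $U$.

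Condition on the learner's randomness, the marking times, and the states up to the start of round $t$. This fixes the retired set in round $t$. The next state $\Sigma$ is then a function of $\ell_t$. It takes at most $2^{\bar q}$ values, because it has $S$ bits and is determined by $q$ binary answers.

Let $i\notin U$. Under $\mathbb P_U$, the sign $y_i=1-2\ell_t(i)$ is uniform. Define $\mu_i=\mathbb E_U[y_i\mid\Sigma]$.

If $i$ is retired, adding it to $U$ does not change the law of $\Sigma$. Otherwise it multiplies the density of $\ell_t$ by $1+2\Delta y_i$, and hence the density of $\Sigma$ by $1+2\Delta\mu_i$. In both cases, the divergence between the two conditional laws of $\Sigma$ is at most

$$-\mathbb E_U\ln(1+2\Delta\mu_i)\le4\Delta^2\,\mathbb E_U\mu_i^2\le8\Delta^2\,I(y_i;\Sigma).$$

The first inequality uses $\mathbb E_U\mu_i=0$ and $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$. The second is Pinsker's inequality. The mutual information is taken under the conditional law $\mathbb P_U$.

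The coordinates of $\ell_t$ are independent, so

$$\sum_{i\notin U}I(y_i;\Sigma)\le I(\ell_t;\Sigma)\le\bar q\ln2.$$

The chain rule over the $hD$ rounds now gives

$$\sum_{i\notin U}\mathrm{KL}\big(\mathbb P_U\,\|\,\mathbb P_{U\cup\{i\}}\big)\le6\Delta^2\bar qhD.$$

At most $h$ experts are marked, so $\sum_if_i(\sigma,U)\le h$. By Pinsker's inequality and Cauchy–Schwarz,

$$\sum_{i\notin U}f_i(\sigma,U\cup\{i\})\le h+\sqrt{3n\Delta^2\bar qhD}\le2\gamma n.$$

This proves (9).

### Step 2: The starting state helps with only $O(S)$ experts

Let $\sigma^*$ be the actual starting state, which may depend on $G$. Let $X$ be the number of distinct experts in $U$ that are marked during the epoch. We show that

$$\mathbb E X\le h/12. \tag{10}$$

Given $(G,\sigma^*)$, the membership in $U$ of an expert $i\in G$ is a fair coin, independent of $U\setminus\{i\}$. Flipping this coin gives

$$\mathbb EX=\mathbb E\sum_{i\in U}f_i(\sigma^*,U)=\mathbb E\sum_{i\in G\setminus U}f_i(\sigma^*,U\cup\{i\})=\mathbb E\,Q_{\sigma^*},$$

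where $Q_\sigma=\sum_{i\in G\setminus U}f_i(\sigma,U\cup\{i\})$.

Now condition only on $U$. The events $\{i\in G\}$ for $i\notin U$ are independent, each with probability $(\rho/2)/(1-\rho/2)\le\rho$. Since $e^y-1\le2y$ on $[0,1]$, inequality (9) shows that for every fixed $\sigma$,

$$\mathbb E\big[e^{Q_\sigma}\mid U\big]\le\exp(2\rho\cdot2\gamma n)=e^{h/25}.$$

There are at most $2^S$ states. By Jensen's inequality,

$$\mathbb EX\le\ln\sum_\sigma\mathbb E\,e^{Q_\sigma}\le S\ln2+h/25.$$

If $h=17S$, this is at most $h/12$. Otherwise $h=\lfloor T/D\rfloor$ and there is only one complete epoch. Its starting state is independent of $(G,U)$, so the sum over states is unnecessary and $\mathbb EX\le h/25$. This proves (10).

### Step 3: Comparing the losses

The live set is constant within a batch. The marking time of the batch is independent of this set and of the plays in the batch. So the expected number of live plays in the batch is $D$ times the probability that its marked expert is live.

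An expert can be marked while live at most twice in an epoch. By (10), the expected number of live plays in the epoch is therefore at most $2D\,\mathbb EX\le hD/6$. The learner's expected loss in the epoch is at least

$$hD\left(\frac12-\frac\Delta6\right).$$

For the comparator, draw one expert $i^*$ uniformly from $G$, independently of everything else given $G$. If $G$ is empty, choose $i^*$ arbitrarily. The size of $G$ has mean $24h$ and variance at most $24h$, so Chebyshev's inequality gives $\Pr(|G|\ge8h)\ge8/9$.

Given such a set $G$, the expert $i^*$ lies in $U$ with probability $1/2$ and is marked in the epoch with probability at most $h/|G|\le1/8$. It is thus live throughout the epoch with overall probability at least $\frac89\cdot\frac38=\frac13$. Its expected loss in the epoch is at most

$$hD\left(\frac12-\frac\Delta3\right).$$

The same $i^*$ serves in every epoch. Summing over the complete epochs gives $\mathrm{Reg}\ge\Delta T/12$. Since $hD\le17\min\{T,SD\}$, this is $\Omega(\Psi)$. $\blacksquare$
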